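\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SGD}{\mathrm{SGD}}
\newcommand{\tr}{\operatorname{tr}}

\title{On Reverse-Engineering Regularizers into Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation schemes such as Mixup are known to act as regularizers. Carratino, Ciss\'e, Jenatton and Vert asked for the converse: given a regularizer, can one design data that emulate it? We show that the answer depends on whether the data are ordered. No distribution of examples, with any loss, reproduces even the Jacobian penalty on a network with two hidden units. In contrast, every smooth penalty on the predictions is emulated by a fixed ordered list of examples: one pass of plain SGD over the list performs a gradient step on the penalty, whatever the current weights in a given region. For the squared error with outlier rejection, one list serves all architectures that obey given smoothness and nondegeneracy bounds. Its length is polynomial in the inverse accuracy and independent of the number of parameters. For the cross-entropy with signed examples, a list exists for every analytic network with an output bias. For tanh networks of any depth with generic weights, the update rules that data can emulate are exactly those that respect the symmetries of the network. Both universality theorems fail for the ordinary squared and logistic losses.
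\end{abstract}

\section{Introduction}

There are two common ways to make a learning algorithm prefer some predictors to others: adding a penalty to its objective, and adding examples to its data. A long line of work translates the second into the first. Input noise leads to a penalty on the Jacobian \citep{bishop}, dropout to a data-dependent quadratic penalty \citep{wager}, and general augmentations of linear models to spectral regularization \citep{lin}.

For Mixup \citep{zhang}, which trains on convex combinations of examples, the translation was carried out by \citet{carratino}. Their expansion contains a term $R_1$ that pulls the Jacobian of the model towards that of a linear fit. It also contains a nonconvex Hessian term $R_2$, which they discard in their experiments. One would like an augmentation that produces $R_1$ alone. Their paper ends with the general form of this problem: to start from a regularizer and design an augmentation that emulates it, ideally at a lower cost.

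The difficulty is that the data are fixed in advance. A teacher who watches the model can relabel a few points at each step to produce the desired gradient. Fixed data must produce it for all values of the weights at once. We show that this is possible in great generality, provided that the examples come in a prescribed order. Our contributions, summarized in Table~\ref{tab}, are as follows.
\begin{itemize}
\item We prove that no augmented risk approximates the Jacobian penalty $R_1$, and that ordering the data does not help a linear model trained with the squared or logistic loss.
\item For the squared error with outlier rejection, we turn any smooth function of finitely many predictions into a list of examples of polynomial length. The list depends on the model only through a few bounds. Points on Mixup segments carry information from one input to another.
\item For the cross-entropy with signed examples, we prove that all these regularizers can be emulated on every analytic network with an output bias.
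\item For deep tanh networks with generic weights, we determine exactly which update rules can be emulated. They include weight decay and penalties on sharpness.
\end{itemize}
These results concern what data can express. The lists are long, and we claim no computational saving.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Data & Loss & Universal & Same list for all models & Length\\
\midrule
Distribution & any & no & & \\
Ordered list & squared or logistic & no & & \\
Ordered list & robust squared & yes & yes, within given bounds & polynomial\\
Ordered list & signed cross-entropy & yes & not claimed & finite\\
\bottomrule
\end{tabular}
\caption{Which kinds of fixed data emulate all smooth penalties on the predictions.}
\label{tab}
\end{table}

Section~\ref{sec:not} defines emulation. Section~\ref{sec:neg} contains the negative results and Section~\ref{sec:pos} the positive ones. Section~\ref{sec:disc} discusses earlier work and limitations. All proofs are in the Appendix.

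\section{Notations and setting}\label{sec:not}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of multilinear maps, $t_+=\max(t,0)$, and $s(u)=(1+e^{-u})^{-1}$. Smooth means $C^\infty$. For an open set $\Omega$, we let $\Omega_r$ be the set of points whose closed ball of radius $r$ lies in $\Omega$. A vector field $V$ acts on functions by $Vg=\langle V,\nabla g\rangle$. Its flow is $e^{tV}$, and the Lie bracket is $[V,W]=VW-WV$.

\paragraph{Learning problem.}
A model is a family of functions $f_\theta:\X\to\R$ with parameter $\theta\in\R^p$. Vector outputs are discussed in Section~\ref{sec:disc}. Gradients are taken in $\theta$ unless indicated. For $x,z\in\X$ we set
\[
u_x(\theta)=f_\theta(x),\qquad U_x=\nabla u_x,\qquad K_{xz}=\langle U_x,U_z\rangle=U_xu_z ,
\]
so that $K$ is the tangent kernel at $\theta$. A regularizer $R(f)$ is viewed as the function $\theta\mapsto R(f_\theta)$. The empirical risk of a loss $\ell$ is $\Ex^{\rm Empirical}(f)=\frac1n\sum_i\ell(y_i,f(x_i))$.

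Besides the squared error $\ell^{\rm SE}(y,u)=\frac12(u-y)^2$ and the logistic loss $\ell^{\rm LR}(y,u)=\log(1+e^u)-yu$, we use a variant of each. The \emph{robust squared error} with threshold $T$ is $\rho(u-y)$, where $\rho(0)=0$ and
\[
\rho'(t)=t\quad\text{if }|t|\le T,\qquad \rho'(t)=\operatorname{sign}(t)\,(2T-|t|)_+\quad\text{if }|t|>T .
\]
This is a redescending loss of Hampel's type \citep{hampel}. It equals the squared error on residuals up to $T$ and ignores gross outliers. The \emph{signed cross-entropy} is $\pm\ell^{\rm LR}(y,u)$, where each example carries a class $y\in\{0,1\}$ and a sign. An example is thus either learned or unlearned.

\paragraph{Ordered data.}
Given a list $D=((x_1,y_1),\dots,(x_N,y_N))$, with repetitions allowed, and a step size $\eta>0$, let $\SGD_{\eta,D}(\theta_0)=\theta_N$, where
\[
\theta_k=\theta_{k-1}-\eta\,\nabla_\theta\,\ell\big(y_k,f_{\theta}(x_k)\big)\big|_{\theta=\theta_{k-1}} .
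\]

\begin{definition}
A vector field $V$ \emph{can be emulated} on a compact set $\Theta\subset\R^p$ if, for every $\eps>0$, all sufficiently small $h>0$, and then all sufficiently small $\eta>0$, there is a list $D$ such that
\begin{equation}\label{eq:emul}
\big\|\SGD_{\eta,D}(\theta)-\theta-hV(\theta)\big\|\le\eps h\qquad\text{for all }\theta\in\Theta .
\end{equation}
A regularizer $R$ can be emulated if $-\nabla R$ can.
\end{definition}

The same list must work at every $\theta\in\Theta$, and its error must be small relative to the step. Note that a uniform limit on $\Theta$ of fields that can be emulated can also be emulated.

\section{The limits of augmentation as an ERM}\label{sec:neg}

A classical augmentation scheme replaces the training set by a distribution $\mu$ of examples and minimizes $\Ex^\mu(f)=\E_\mu\ell(y,f(x))$. Consider the Jacobian penalty
\begin{equation}\label{eq:R1}
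R_1(f)=\frac1{2n}\sum_{i=1}^n\big(\nabla_xf(x_i)-J_i\big)^\top\Sigma_i\big(\nabla_xf(x_i)-J_i\big),
\end{equation}
with arbitrary targets $J_i\in\R^d$ and positive definite matrices $\Sigma_i$. This is the form of the first Mixup term of \citet{carratino} for the squared error. We test it on the model
\begin{equation}\label{eq:small}
f_\beta(x)=\beta_0+\beta_1\tanh(w^\top x+1)+\beta_2\tanh(w^\top x-1),\qquad\beta\in\R^3,
\end{equation}
where $w\ne0$ is fixed.

\begin{theorem}\label{thm:neg}
Let $\Theta\subset\R^3$ be a closed ball of positive radius.
\begin{enumerate}
\item[(i)] There is $\eps_0>0$ with the following property. For every loss continuous in $u$, every distribution $\mu$ such that $\E_\mu|\ell(y,f_\beta(x))|$ is bounded on $\Theta$, every $\lambda>0$ and every constant $C$,
\[
\sup_{\beta\in\Theta}\big|\Ex^\mu(f_\beta)-\Ex^{\rm Empirical}(f_\beta)-\lambda R_1(f_\beta)-C\big|\ge\lambda\eps_0 .
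\]
\item[(ii)] With the loss $\ell^{\rm SE}$ or $\ell^{\rm LR}$ and arbitrary real labels, $R_1$ cannot be emulated on $\Theta$.
\end{enumerate}
\end{theorem}

Part (i) applies to every class of networks that contains these functions. Hence no change in the distribution of Mixup can remove $R_2$ and keep $R_1$. Part (ii) shows that a result valid for all architectures needs more than an ordering: it also needs a loss other than the two standard convex ones.

\section{The regularization effects of ordered data}\label{sec:pos}

We begin with regression. Fix positive numbers $B=(B_k)_{k\ge0}$, a number $\kappa\in(0,1]$, and a reflexive symmetric relation $\sim$ on $\X$. Let $\mathcal C(B,\kappa)$ be the class of pairs $(f,\Omega)$, where $f$ is a model with any number $p$ of parameters and $\Omega\subset\R^p$ is an open set on which each $u_x$ is smooth and
\begin{equation}\label{eq:class}
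\|\nabla^ku_x\|\le B_k\quad(k\ge0,\ x\in\X),\qquad |K_{xz}|\ge\kappa\quad(x\sim z).
\end{equation}
A \emph{chain} is a sequence of inputs $z_1\sim z_2\sim\dots\sim z_q$.

These conditions hold for every network that is smooth in $(\theta,x)$ and has an output bias, when $\Omega$ is bounded and $\X$ is compact and convex. Indeed, the bias gives $K_{xx}\ge1$. By uniform continuity $K_{xz}\ge1/2$ whenever $\|x-z\|$ is below some threshold, and this defines $\sim$. Any finite set of inputs is then contained in a chain, obtained by inserting Mixup points $\lambda x+(1-\lambda)z$.

We say that $R$ has \emph{span} $q$ and \emph{size} $\nu\ge2$ if it is a sum of at most $\nu$ terms
\begin{equation}\label{eq:term}
\Gamma\big(f(z_1),\dots,f(z_q)\big),
\end{equation}
each with its own chain and its own smooth $\Gamma$ satisfying $\|\nabla^k\Gamma\|\le\nu^{k+1}$ on $[-B_0,B_0]^q$ for all $k\ge0$. For example, take bounded $J_i$ and $\Sigma_i$ in \eqref{eq:R1}, and replace derivatives by finite differences of small width $\delta$ along the eigenvectors of $\Sigma_i$. The result has span $2$ and size polynomial in $n$, $d$ and $1/\delta$.

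\begin{theorem}\label{thm:rob}
Consider the robust squared error with $T\ge2B_0$. For every $q$ and $r>0$ there is a constant $a=a(q,r,T,B,\kappa)\ge1$ with the following property. Let $R$ have span $q$ and size $\nu$, and let $0<h\le\nu^{-a}$ and $0<\eta\le h^a$. Then there is a list $D$ of at most $h^{-a}/\eta$ examples, with inputs in the chains of $R$ and labels in $[-3T,3T]$, such that
\[
\big\|\SGD_{\eta,D}(\theta)-\big(\theta-h\nabla R(f_\theta)\big)\big\|\le h^{1+1/a}
\]
simultaneously for all $(f,\Omega)\in\mathcal C(B,\kappa)$ and all $\theta\in\Omega_r$.
\end{theorem}

Taking $h=(\eps/\nu)^a$ and $\eta=h^a$ gives relative accuracy $\eps\le1$ with at most $(\nu/\eps)^{2a^2}$ examples. Neither the list nor its length depends on $p$, on the architecture or on the weights. On real examples with labels in $[-B_0,B_0]$ the loss is exactly the squared error, so the learning problem itself is ordinary least squares.

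The construction has three stages. First, examples at one input $x$ move the weights along $U_x$ at a speed that is any chosen function of $f(x)$. Second, alternating between neighboring inputs makes this speed depend on the predictions along a whole chain. The speed is then multiplied by an unknown product of kernel entries. Third, a moving periodic pattern of labels drags $f(x)$ at a prescribed rate, which removes the unknown factor.

In classification there are only four signed labels per input, so even the first stage is no longer immediate. The ordering alone turns out to supply the missing functions.

\begin{theorem}\label{thm:ce}
Consider the signed cross-entropy. Suppose that each $u_x$ is real analytic on $\R^p$, and let $\Theta$ be compact. Suppose that at each $\theta\in\Theta$ we have $K_{xx}>0$ for all $x$, and that the graph on $\X$ with edges $\{(x,z):K_{xz}(\theta)\ne0\}$ is connected. Then every field
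\begin{equation}\label{eq:feedback}
V=\sum_{i=1}^qc_i\,U_{z_i}
\end{equation}
can be emulated on $\Theta$, where $z_i\in\X$ and the $c_i$ are continuous functions on $\Theta$ that depend on $\theta$ only through $f_\theta$. In particular, every regularizer $\Gamma(f(z_1),\dots,f(z_q))$ with $\Gamma\in C^1$ can be emulated.
\end{theorem}

The kernel conditions hold whenever the model has an output bias, $\X$ is connected and $U_x$ is continuous in $x$, since each component of the graph is then open. Analyticity holds for networks of any depth built from tanh, softplus or GELU units, softmax attention, and layer normalization with a positive stabilizing constant. If $f$ is also smooth in $(\theta,x)$, uniform limits of finite differences and Riemann sums give smooth penalties on input derivatives of any order, including \eqref{eq:R1} itself.

A field \eqref{eq:feedback} describes a teacher who observes the current predictor and chooses the weights of the examples accordingly. Theorem~\ref{thm:ce} says that a teacher who observes nothing can do the same. Inserting the list between ordinary training steps therefore gives regularized training.

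\begin{corollary}\label{cor:track}
Let $\Ex$ and $R$ be $C^2$ near $\Theta$, and let $D$ satisfy \eqref{eq:emul} for $V=-\nabla R$. Let $\theta(t)$, $0\le t\le t_1$, be a gradient flow trajectory of $\Ex+R$ whose $r$-neighborhood lies in $\Theta$. There is a constant $C$, depending only on $t_1$, $r$ and bounds on the first two derivatives of $\Ex$ and $R$, such that if $h+\eps\le1/C$, the iterates
\[
\theta_0=\theta(0),\qquad\theta_{k+1}=\SGD_{\eta,D}\big(\theta_k-h\nabla\Ex(\theta_k)\big)
\]
satisfy $\|\theta_k-\theta(kh)\|\le C(h+\eps)$ for all $kh\le t_1$.
\end{corollary}

The same $D$ serves every training objective $\Ex$ and every such initialization.

We finally turn to penalties on the weights. Consider a fully connected tanh network of any depth and widths, with biases in all layers and one affine output. Let $\X\subset\R^d$ be compact and convex with nonempty interior. The function $f_\theta$ is unchanged if we permute the hidden units of a layer, or flip the signs of the bias and all weights attached to a hidden unit. These operations generate a finite group $G$ of orthogonal maps of $\R^p$.

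\begin{corollary}\label{cor:tanh}
There is an open $G$-invariant set $\Omega^\star\subset\R^p$, whose complement has measure zero, with the following property. Let $\Theta\subset\Omega^\star$ be compact and $G$-invariant. Use the signed cross-entropy, or the robust squared error with $T$ large enough depending on $\Theta$. Then a continuous field $V$ can be emulated on $\Theta$ if and only if
\[
V(g\theta)=gV(\theta)\qquad\text{for all }g\in G,\ \theta\in\Theta .
\]
\end{corollary}

Thus every $G$-invariant $C^1$ penalty can be emulated on $\Theta$. Examples are weight decay, smoothed $\ell_1$ and spectral norms of the layers, and the trace of the Hessian of a smooth training loss.

\section{Discussion}\label{sec:disc}

\paragraph{Comparison with related work.}
Analyses of augmentation, including recent ones \citep{hanselle,morisset}, start from a scheme and compute its effect. In the reverse direction, ridge regression is classically obtained from pseudo-observations, and invariances from virtual examples \citep{abu}. \citet{lejeune} realize a class of sparsity penalties by dropout, with rates that adapt to the current weights. We know of no earlier result for general regularizers and fixed data.

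The order of examples is known to bias SGD \citep{beneventano,ledoux} and to be a means of attack \citep{shumailov}. \citet{lessard} compute teaching sequences by optimal control from a known initial state. Dataset distillation \citep{wang} optimizes synthetic data over random initializations. \citet{thrush} show experimentally that synthetic text can steer a given language model towards differentiable targets, including a smaller weight norm. Our theorems prescribe the update at all weights in a region at once, for different losses and with no optimization over the data. They are complementary to the universality theorem of \citet{abbe}, where the data are given and the network is designed.

Our tools come from geometric control. Steering many systems with one input by Lie brackets and polynomial approximation is the method of ensemble control \citep{li}. \citet{agrachev} obtain uniform controllability when the Lie algebra of the controls approximates all vector fields. For network training this hypothesis fails in general, because of symmetries and of the conservation laws that \citet{marcotte} study through the Lie algebra of the fields $U_x$. We instead construct the fields that we need directly. Identity \eqref{eq:transfer} is of the kind used to study ideals in Lie algebras of vector fields \citep{grabowski}, and \eqref{eq:raz} is a case of Razmyslov's Wronskian identity \citep{razmyslov}. The removal of the kernel factor uses phase locking, as in \citet{adler}.

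\paragraph{The role of Mixup points.}
Some connectivity assumption is necessary. In a lookup table $f_\theta(x_i)=\theta_i$, each coordinate evolves on its own, so $(\theta_1-\theta_2)^2$ cannot be emulated with any loss. For a network, the kernel may vanish between two given inputs, but not between close points on the segment that joins them.

\paragraph{Several outputs.}
Both theorems allow an arbitrary set $\X$, so an input may be a pair $(x,k)$ that selects an output coordinate. Consider an analytic softmax classifier with output biases and probabilities $p_1,\dots,p_c$, and let $u_{(x,k)}=\log(p_k/(1-p_k))$. The labels then read ``class $k$'' or ``not class $k$'', with a sign. At each $x$ the gradients $\nabla p_k$ are nonzero, sum to zero and have rank $c-1$. If they split into two orthogonal groups, each group would sum to zero and the rank would be at most $c-2$. Hence the classes are connected in the kernel graph, and Theorem~\ref{thm:ce} applies on a connected input domain.

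\paragraph{Limitations.}
The exponent in Theorem~\ref{thm:rob} is large and grows with the span, and Theorem~\ref{thm:ce} gives no bound on the length. Both require small step sizes. ReLU networks are covered by Theorem~\ref{thm:rob} only on parameter sets that avoid the kinks at the inputs used. Finally, Theorem~\ref{thm:neg}(ii) concerns a frozen hidden layer. We do not determine what the ordinary squared and logistic losses can emulate when all layers are trained.

\section{Conclusions}

A distribution of examples cannot reproduce even the Jacobian penalty suggested by the analysis of Mixup. An ordered list can reproduce every smooth penalty on the predictions, once the loss rejects outliers or allows unlearning, and on generic deep tanh networks it is limited only by symmetry. In these settings this answers the existence part of the question of \citet{carratino}. Which regularizers admit lists short enough to be useful remains open.

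\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:neg}}

\begin{proof}
Write $f_\beta(x)=\beta^\top\varphi(x)$ with $\varphi=(1,t_1,t_2)$. The subtraction formula for tanh gives $\tanh(2)(1-t_1t_2)=t_1-t_2$. Hence the linear form
\[
L(A)=\tanh(2)\,(A_{00}-A_{12})-A_{01}+A_{02}
\]
on $3\times3$ matrices vanishes on $\varphi(x)\varphi(x)^\top$ for every $x$. The penalty $R_1$ is quadratic in $\beta$. Its Hessian $Q$ has $Q_{0j}=0$ for all $j$, and
\[
Q_{12}=\frac1n\sum_i\tanh'(w^\top x_i+1)\tanh'(w^\top x_i-1)\,w^\top\Sigma_iw>0 .
\]
Thus $L(Q)\ne0$. Fix a smooth probability density $\chi$ supported in the interior of $\Theta$.

(i) Let $I(F)=\int F\,L(\nabla^2\chi)\,d\beta$. For smooth $F$, this equals $\int\chi\,L(\nabla^2F)\,d\beta$. Therefore $I$ vanishes on $g(\beta^\top\varphi(x))$ for smooth $g$, and by uniform approximation for continuous $g$. By Fubini's theorem it vanishes on $\Ex^\mu-\Ex^{\rm Empirical}-C$. Since $I(R_1)=L(Q)$, we can take $\eps_0=|L(Q)|/\int|L(\nabla^2\chi)|$.

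(ii) Suppose that \eqref{eq:emul} holds for $V=-\nabla R_1$, with $\eps\le1$ and $\eta<1/3$. The Jacobian of the pass is
\[
P(\beta)=(\mathrm{Id}-A_N)\cdots(\mathrm{Id}-A_1),\qquad A_k=\eta\,\ell''_k\,\varphi(x_k)\varphi(x_k)^\top,
\]
where $\ell''_k\in(0,1]$ is the value of $\partial_u^2\ell$ at step $k$. Each $A_k$ is positive semi-definite, of rank one, with trace below $1$. With $S(\beta)=\sum_k\tr A_k$, we get $\|P\|\le1$ and $0<\det P\le e^{-S}$. Likewise every partial pass is $1$-Lipschitz. Since $\log\partial_u^2\ell$ is $1$-Lipschitz in $u$ for both losses,
\begin{equation}\label{eq:harnack}
S(\beta)\le e^{\sqrt3\operatorname{diam}\Theta}S(\beta')\qquad\text{for all }\beta,\beta'\in\Theta .
\end{equation}
Integrating \eqref{eq:emul} against $\nabla\chi$, by parts, gives
\begin{equation}\label{eq:ibp}
\int\chi\,(\mathrm{Id}-P)\,d\beta=hQ+O(\eps h),
\end{equation}
with constants independent of the list. Hence $\tr(\mathrm{Id}-P)\le Ch$ at some point of $\Theta$. The eigenvalues of $P$ lie in the unit disc, so at that point they all have real part at least $1-Ch$. For small $h$ this gives $S\le-\log\det P=O(h)$ there, and then $S=O(h)$ on all of $\Theta$ by \eqref{eq:harnack}.

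Expanding the product, $\|\mathrm{Id}-P-\sum_kA_k\|\le e^S-1-S=O(h^2)$. Applying $L$ to \eqref{eq:ibp} now gives $L(Q)=O(\eps+h)$, which is false for small $\eps$ and $h$.
\end{proof}

\subsection{Operations on lists}\label{app:ops}

We fix a class of pairs $(f,\Omega)$ that obey the derivative bounds in \eqref{eq:class}, and one of the two losses of Section~\ref{sec:pos}. A field is now a rule, such as $U_x$, that gives a vector field on $\Omega$ for every pair in the class.

A \emph{family} is a set of fields or functions, each tagged with a number $\nu\ge2$ called its size. Here and in Appendix~\ref{app:rob}, $O(\cdot)$ hides a factor $\nu^C$. The exponent $C$ may depend on the families and the fixed constants, but not on the member, the model, $h$ or $\eta$. A family is \emph{moderate} if its members are smooth and their derivatives of each fixed order $k\ge0$ are $O(1)$. For functions of the predictions, this is required on the cube where all arguments lie in $[-B_0,B_0]$. By the product and chain rules, inner products, compositions with moderate functions and brackets preserve moderation, with no dependence on $p$.

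A family of fields is \emph{efficient} if its members have norm and local Lipschitz constant $O(1)$, and for every $r>0$ there is $a\ge1$ such that the following holds. For every member $V$ of size $\nu$, every $h\le\nu^{-a}$ and every $\eta\le h^a$, there is one list $D$ with $\eta|D|\le h^{-a}$ and
\begin{equation}\label{eq:eff}
\|\SGD_{\eta,D}(\theta)-\theta-hV(\theta)\|\le h^{1+1/a}\qquad\text{for all }(f,\Omega)\text{ and all }\theta\in\Omega_r .
\end{equation}
We say that $D$ \emph{performs} $hV$ with this error. A member of an efficient family can be emulated on every compact subset of $\Omega$.

The property persists when $a$ increases, and $\nu^C\le h^{-C/a}$. Hence finite unions of efficient families are efficient. Moreover, to prove efficiency it suffices to obtain an error $O(h^{1+\gamma})$ for some fixed $\gamma>0$, with $\eta|D|\le h^{-C}$, whenever $h\le\nu^{-C}$ and $\eta\le h^C$. Each construction below concatenates lists that move $\theta$ by $O(\sqrt h)$ in total. For small $h$ these lists therefore all start in $\Omega_{r/2}$, and we apply \eqref{eq:eff} to them with radius $r/2$.

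We use two elementary facts. The first is the error bound for Euler's method. Suppose that $V$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz in the region visited, and that $\|\theta_{i+1}-\theta_i-\tau V(\theta_i)\|\le\tau\eps$. Then, for $t=m\tau$,
\begin{equation}\label{eq:euler}
\|\theta_m-e^{tV}\theta_0\|\le te^{\Lambda t}(\eps+\Lambda^2\tau).
\end{equation}
The second is \emph{subdivision}. Take an efficient family with exponent $a$, and let $h\le1/2$ and $t\in[h,1]$. Put $m=\lceil h^{-3a}\rceil$ and $\tau=t/m$, so that $h^{3a+2}\le\tau\le h^{3a}\le h^3$. For every member $V$ of size at most $1/h$, \eqref{eq:eff} gives a list that performs $\tau V$ with error at most $\tau h$. A concatenation $D$ of $m$ such lists requires only $\eta\le h^C$, and satisfies $\eta|D|\le h^{-C}$.

\begin{lemma}\label{lem:ops}
The following families are efficient.
\begin{enumerate}
\item[(a)] The fields $-\partial_u\ell(y,u_x)U_x$, with arbitrary sizes.
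\item[(b)] The sums $\sum_ic_iV_i$ of $O(1)$ terms, with constants $0\le c_i=O(1)$, where the $V_i$ are members of size $\nu$ of an efficient family.
\item[(c)] The brackets $\pm[V,W]$, where $\pm V,\pm W$ are members of size $\nu$ of a moderate efficient family.
\item[(d)] Any moderate family such that each member $V$, of size $\nu$, lies for every $\nu'\ge\nu$ within $\nu^C/\nu'$ of a member of size $\nu'$ of a fixed efficient family.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For both losses, $\partial_u\ell$ is bounded and Lipschitz in $u$, uniformly in the label. Repeating the example $\lfloor h/\eta\rfloor$ times gives error $O(h^2+\eta)$.

(b) Omit the terms with $c_i<h$, at a cost $O(h^2)$. For the others, $h^2\le c_ih=O(h)$. Concatenate the lists that perform $c_ihV_i$. Each starts within $O(h)$ of $\theta$, so the total error is $O(h^{1+1/a}+h^2)$.

(c) Let $t=\sqrt h$. Taylor's formula gives
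\[
e^{-tW}\circ e^{-tV}\circ e^{tW}\circ e^{tV}(\theta)=\theta+h[V,W](\theta)+O(h^{3/2}).
\]
By subdivision and \eqref{eq:euler}, each of the four flows is reproduced by a list with error $O(h^{3/2})$. The flows are $2$-Lipschitz for small $h$, so the concatenation has error $O(h^{3/2})$. Exchanging $V$ and $W$ gives the other sign.

(d) Take $\nu'=1/h$ and subdivide $t=h$. Each of the $m$ lists moves the current point by $\tau V+O(\tau h)$. The total displacement is $hV(\theta)+O(h^2)$.
\end{proof}

The next identity passes information from one input to another.

\begin{lemma}
For smooth fields $U,V$ and a smooth function $g$,
\begin{equation}\label{eq:transfer}
[g^2U,[U,V]]-2[gU,[gU,V]]+[U,[g^2U,V]]=-4\,(Ug)(Vg)\,U .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=[U,V]$. For functions $b,c$ we have $[cU,V]=cZ-(Vc)U$, and hence
\[
[bU,[cU,V]]=bc\,[U,Z]+b(Uc)\,Z-\big(c\,Zb+b\,UVc-(Ub)(Vc)\big)U .
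\]
Add the cases $(b,c)=(g^2,1),(g,g),(1,g^2)$ with weights $1,-2,1$. The coefficients of $[U,Z]$ and of $Z$ cancel. The last parentheses add up to
\[
2gZg-2\big(gZg+gUVg-(Ug)(Vg)\big)+2(Ug)(Vg)+2gUVg=4(Ug)(Vg).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rob}}\label{app:rob}

\begin{proof}
We work in the class $\mathcal C(B,\kappa)$. Fix a length $l$. For a chain $z_1,\dots,z_l$, write $u_i$, $U_i$, $K_{ij}$ for the quantities at its points, and $u=(u_1,\dots,u_l)$. We prove the following statement, in which the family ranges over all chains of length $l$:
\begin{equation}\label{eq:claim}
\text{for every moderate family of functions $\Phi$, the fields $\Phi(u)\,U_l$ are efficient.}
\end{equation}
Since $-\Phi$ is moderate with $\Phi$, each step below provides its fields with both signs.

\medskip\noindent\emph{Step 1: one input.}
Let $v,b\in[-B_0,B_0]$, so that $|v-b|\le T$. For the labels $y=b$, $b+2T$ and $b-2T$, the coefficient $-\rho'(v-y)$ equals respectively
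\[
b-v,\qquad(v-b)_+,\qquad-(b-v)_+ .
\]
The first and third add up to $-(v-b)_+$. We also have
\[
(B_0-v)+(v+B_0)_+=2B_0,\qquad(-B_0-v)-(B_0-v)_+=-2B_0 .
\]
So constants and hinge functions of both signs are positive combinations of available coefficients.

Let $\phi$ be a moderate function of one variable, and let $\nu'\ge\nu$. Its piecewise linear interpolant on $\lceil\nu'\rceil$ equal intervals is within $O(1/\nu')$ of $\phi$. The interpolant is a constant plus $\lceil\nu'\rceil$ hinges, all with coefficients $O(1)$. By Lemma~\ref{lem:ops}(a), (b) and (d), the fields $\phi(u_x)U_x$ are efficient. All later lists are concatenations of these, so all labels lie in $[-3T,3T]$.

\medskip\noindent\emph{Step 2: transport along the chain.}
Let $\gamma_1=1$ and $\gamma_{i+1}=\gamma_iK_{i,i+1}K_{i+1,i+1}$. We show by induction that the fields $\Phi(u_1,\dots,u_i)\gamma_iU_i$ are efficient for every moderate family $\Phi$. The case $i=1$ is Step 1.

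Let $V=\Psi(u_1,\dots,u_i)\gamma_iU_i$, where $\Psi$ is moderate, and let $\phi$ be moderate. Apply \eqref{eq:transfer} with $U=U_{i+1}$ and $g=g_\pm(u_{i+1})$, where $g_\pm'=\phi\pm1$ and $g_\pm(0)=0$. The left side is efficient by Step 1, the induction hypothesis and Lemma~\ref{lem:ops}(b), (c). The right side is $-4(\phi\pm1)^2\Psi\gamma_{i+1}U_{i+1}$. Subtracting the two cases shows that the fields
\[
\Psi(u_1,\dots,u_i)\,\phi(u_{i+1})\,\gamma_{i+1}U_{i+1}
\]
are efficient.

To pass from products to a general $\Phi(v,t)$, take a smooth compactly supported $\chi\ge0$ with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Let $t_j$ be the point of $[-B_0,B_0]$ nearest to $j/\nu'$. On the cube,
\[
\Phi(v,t)=\sum_j\Phi(v,t_j)\,\chi(\nu't-j)+O(1/\nu').
\]
There are $O(\nu')$ nonzero terms, and their factors are moderate when given size $\nu'$. Lemma~\ref{lem:ops}(b) and (d) complete the induction.

\medskip\noindent\emph{Step 3: removing the unknown factor.}
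We show that the fields $\Phi(u)U_l/K_{ll}$ are efficient. By \eqref{eq:class}, $|\gamma_lK_{ll}|\ge\kappa^{2l}$. Let $\Lambda=2\kappa^{-2l}(\sup|\Phi|+1)=O(1)$. Given $h$, define for $t\in[0,h]$
\[
\xi(t,\theta)=\frac{u_l(\theta)-t\,\Phi(u(\theta))}{h^2},\qquad V_t=\Lambda\sin\xi(t,\cdot)\;\gamma_lU_l .
\]
As functions of $u$, the coefficients $\Lambda\sin\xi$ do not depend on the model, and they are moderate when given size $1/h$. By Step 2 the fields $V_t$, with this size, are efficient.

Subdivide $h=m\tau$, with $\tau\le h^3$, and run in turn the lists that perform $\tau V_0,\tau V_\tau,\dots,\tau V_{(m-1)\tau}$. Let $\theta_i$ be the point reached after $i$ lists, and let $\xi_i=\xi(i\tau,\theta_i)$. In what follows, $O(\cdot)$ still refers to the size $\nu$ of $\Phi$. Since $\|V_t\|=O(1)$, all $\theta_i$ lie within $O(h)$ of $\theta_0$, and
\begin{equation}\label{eq:step}
\theta_{i+1}-\theta_i=\tau\Lambda\sin\xi_i\;(\gamma_lU_l)(\theta_0)+O(\tau h).
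\end{equation}
Put $\omega=(\gamma_lK_{ll})(\theta_0)$ and $\Phi_i=\Phi(u(\theta_i))$. Then
\begin{align*}
h^2(\xi_{i+1}-\xi_i)&=u_l(\theta_{i+1})-u_l(\theta_i)-\tau\Phi_{i+1}-i\tau(\Phi_{i+1}-\Phi_i)\\
&=\tau\big(\Lambda\omega\sin\xi_i-\Phi_0+O(h)\big).
\end{align*}
For small $h$, it follows that $|\xi_{i+1}-\xi_i|=O(h)<1$. By the choice of $\Lambda$, the increment is positive when $\operatorname{sign}(\omega)\sin\xi_i\ge1/2$, and negative when $\operatorname{sign}(\omega)\sin\xi_i\le-1/2$.

Each of these conditions defines intervals of length $2\pi/3>1$ that recur with period $2\pi$. The sequence $\xi_i$ cannot cross an interval of the first kind downwards, nor one of the second kind upwards. Hence $|\xi_m-\xi_0|\le4\pi$, which means that
\[
u_l(\theta_m)-u_l(\theta_0)=h\Phi_m+O(h^2)=h\Phi_0+O(h^2).
\]
On the other hand, summing \eqref{eq:step} gives $\theta_m-\theta_0=\lambda U_l(\theta_0)+O(h^2)$ for a scalar $\lambda=O(h)$. Comparing the two estimates gives $\lambda K_{ll}(\theta_0)=h\Phi_0+O(h^2)$. Thus the list performs $h\,\Phi(u)U_l/K_{ll}$ with error $O(h^2)$.

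\medskip\noindent\emph{Step 4: conclusion.}
Let $W=\Phi(u)U_l/K_{ll}$. The fields $\pm W$, $\pm u_lW$, $\pm U_l$ and $\pm u_lU_l$ are efficient by Steps 1 and 3, and moderate because $K_{ll}\ge\kappa$. Moreover,
\[
[W,u_lU_l]-[u_lW,U_l]=(Wu_l)\,U_l+(U_lu_l)\,W=2\,\Phi(u)\,U_l .
\]
Lemma~\ref{lem:ops}(b) and (c) now give \eqref{eq:claim}.

The negative gradient of a term \eqref{eq:term} is $-\sum_i\partial_i\Gamma\cdot U_{z_i}$. For its $i$th summand, apply \eqref{eq:claim} to the chain $z_1,\dots,z_q,z_{q-1},\dots,z_i$, which has length less than $2q$, contains all the points and ends at $z_i$. The field $-\nabla R$ is a sum of at most $q\nu$ such fields. By Lemma~\ref{lem:ops}(b), the fields $-\nabla R$ form an efficient family, which is the statement of the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ce}}

\begin{proof}
The four signed labels at $x$ give the fields $\pm s(u_x)U_x$ and $\pm(1-s(u_x))U_x$. Let $\fg$ be the Lie algebra that they generate as $x$ ranges over $\X$. Each element of $\fg$ involves finitely many inputs. Apply Lemma~\ref{lem:ops}(a)--(c) to these inputs and to the single pair $(f,\Omega)$, where $\Omega$ is a bounded open neighborhood of $\Theta$. This shows that every element of $\fg$ can be emulated on $\Theta$. It therefore suffices to approximate \eqref{eq:feedback} uniformly on $\Theta$ by elements of $\fg$.

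Define the following spaces of analytic functions on $\R^p$:
\[
\fa_x=\{b:\ bU_x\in\fg\},\qquad\M_x=\{g:\ g\,\fa_x\subset\fa_x\}.
\]
The vector space $\fa_x$ contains $1$ and $\sigma_x=s(u_x)$. The set $\M_x$ is an algebra with unit, and it is contained in $\fa_x$. Let $\A_x$ be the closure of $\fa_x$ in $C(\Theta)$.

In Steps 1--3 we fix $x$, drop it from the notation, and write $b'=Ub$. Since $[bU,cU]=\{b,c\}U$ with $\{b,c\}=bc'-b'c$, the space $\fa$ is closed under this bracket. In particular it is closed under $b\mapsto b'=\{1,b\}$.

\medskip\noindent\emph{Step 1: an element of $\M$.}
From the expansion $\{b,\{c,e\}\}=bc\,e''-b'c\,e'+(b'c'-bc'')e$ we obtain
\begin{equation}\label{eq:raz}
\{b,\{c',e\}\}-\{c,\{b',e\}\}-\{1,\{\{b,c\},e\}\}=2(b'c''-b''c')\,e .
\end{equation}
Taking $b=\sigma$, $c=\sigma'$ and any $e\in\fa$ shows that
\[
w=\sigma'\sigma'''-(\sigma'')^2\in\M .
\]

\noindent\emph{Step 2: at each point of $\Theta$, some $w^{(k)}$ with $k\ge1$ is nonzero.}
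Let $\theta(t)$ be the maximal integral curve of $U$ through the point, and view all functions along it as functions of $t$. The curve meets no zero of $U$, by uniqueness of solutions. Hence
\[
v:=\sigma'=\sigma(1-\sigma)\|U\|^2>0
\]
along the curve. Suppose that all $w^{(k)}$, $k\ge1$, vanish at the point. By analyticity, $w$ is constant along the curve. Since $w'=vv'''-v'v''=v^2(v''/v)'$, we get $v''=\lambda v$ for a constant $\lambda$. Thus $\sigma(t)$ extends to a nonconstant entire function of $t$.

The squared speed of the curve is
\[
\|U\|^2=\frac{\sigma'}{\sigma}+\frac{\sigma'}{1-\sigma}.
\]
This is a difference of logarithmic derivatives of entire functions, so it has at most simple poles. If the interval of definition had a finite endpoint $t_*$, the speed would be at most a constant times $|t-t_*|^{-1/2}$ near $t_*$. The curve would have finite length there and would stay in a compact set, contradicting maximality. So the curve is defined on all of $\R$.

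Now $v$ is a positive solution of $v''=\lambda v$ on $\R$, and $\int_\R v\le1$ because $0<\sigma<1$. But no nonzero solution of this equation is integrable on $\R$. This contradiction proves the claim.

\medskip\noindent\emph{Step 3: $\A$ is an algebra.}
For $g\in\M$ and $b,c\in\fa$ we have
\[
bg'c=\{b,gc\}-g\{b,c\}\in\fa .
\]
Hence $bg'\in\M$. With $b=1$, this shows that every $w^{(k)}$ is in $\M$. It then shows that $bw^{(k)}\in\M$ for all $b\in\fa$ and $k\ge1$.

By Step 2 and compactness, there is $k_0$ such that $H=\sum_{k=1}^{k_0}(w^{(k)})^2$ is positive on $\Theta$. We have $H\in\M$ and $H\fa\subset\M$. The closure of $\M$ in $C(\Theta)$ is an algebra, and it contains $1/H$, which is a uniform limit of polynomials in $H$. It therefore contains $\fa$. Since $\M\subset\fa$, this closure equals $\A$.

\medskip\noindent\emph{Step 4: $\A_x$ does not depend on $x$.}
For $x,z\in\X$, let
\[
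I_{xz}=\{e\in C(\Theta):\ e\A_z\subset\A_x\}.
\]
This is an ideal of $\A_x$, and $I_{xz}I_{zz'}\subset I_{xz'}$.

Fix $\theta^*\in\Theta$, and suppose first that $K_{xz}(\theta^*)\ne0$. With $H$ as in Step 3 for the input $x$, let $g=H\cdot(\sigma_x-\sigma_x(\theta^*))\in\M_x$. Both $gU_x$ and $g^2U_x$ belong to $\fg$. Applying \eqref{eq:transfer} with $U=U_x$ and $V=bU_z$, for any $b\in\fa_z$, gives $b\,(U_xg)(U_zg)\in\fa_x$. Hence $e=(U_xg)(U_zg)$ belongs to $I_{xz}$. At $\theta^*$ we have $\nabla g=Hs'(u_x)U_x$, so that
\[
e(\theta^*)=\big(H^2s'(u_x)^2K_{xx}K_{xz}\big)(\theta^*)\ne0 .
\]
For arbitrary $x$ and $z$, multiply such functions along a path in the kernel graph at $\theta^*$. This gives an element of $I_{xz}$ that does not vanish at $\theta^*$.

By compactness, a finite sum of squares of elements of $I_{xz}$ is positive on $\Theta$, and hence invertible in $\A_x$. Thus $1\in I_{xz}$, that is, $\A_z\subset\A_x$.

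\medskip\noindent\emph{Step 5: conclusion.}
Each $\A_x$ is a closed algebra that contains $1$ and $\sigma_z$ for every $z\in\X$. Apply the Stone--Weierstrass theorem on the image of $\Theta$ under $\theta\mapsto(\sigma_z(\theta))_{z\in\X}$, which is a compact Hausdorff quotient of $\Theta$. It shows that $\A_x$ contains every continuous function that depends only on $f_\theta$. Hence each term $c_iU_{z_i}$ of \eqref{eq:feedback} is a uniform limit of elements of $\fg$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:track}}

\begin{proof}
As long as $\theta_k$ is within $r/2$ of $\theta(kh)$ and $h$ is small, the point $\theta_k-h\nabla\Ex(\theta_k)$ lies in $\Theta$. Then \eqref{eq:emul} gives
\[
\|\theta_{k+1}-\theta_k+h\nabla(\Ex+R)(\theta_k)\|\le\eps h+C'h^2 .
\]
By \eqref{eq:euler}, the distance to the trajectory at the next step is at most $C''(h+\eps)$. This is below $r/2$ when $h+\eps$ is small, so the bound propagates up to time $t_1$.
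\end{proof}

\subsection{Proof of Corollary~\ref{cor:tanh}}

\begin{proof}
We use the uniqueness theorem of \citet{fefferman}. Call a tanh network generic if its weights and biases are nonzero, the biases within each layer have distinct absolute values, and no ratio of two weights leaving the same unit is a fraction with denominator at most $100m^2$, where $m$ is the width of the receiving layer. The theorem states that two generic networks computing the same function on $\R^d$ differ only by permutations and sign flips of hidden units.

The generic parameters form an open $G$-invariant set $\Omega^0$ of full measure. Since $f_\theta$ is analytic in $x$, it is determined by its values on $\X$. Hence $f_\theta=f_{\theta'}$ on $\X$, with $\theta,\theta'\in\Omega^0$, implies $\theta'\in G\theta$.

Let $k$ be the largest dimension of $\operatorname{span}\{U_x(\theta):x\in\X\}$ over $\theta\in\R^p$. By analyticity, it is attained on an open set of full measure, which is $G$-invariant because $U_x(g\theta)=gU_x(\theta)$. Let $\Omega^\star$ be the intersection of this set with $\Omega^0$.

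We claim that $k=p$. Near a point of $\Omega^\star$, choose $k$ inputs with independent gradients. The common level set of their outputs is locally a connected manifold of dimension $p-k$. Every $U_x$ is normal to it, so $f_\theta$ is constant on it. Since $G$ is finite, its dimension must be zero.

Suppose that $V$ can be emulated. Every SGD step commutes with $G$, so \eqref{eq:emul} gives $\|V(g\theta)-gV(\theta)\|\le2\eps$ for every $\eps>0$. This proves necessity.

Conversely, suppose that $V(g\theta)=gV(\theta)$. By compactness, there are inputs $z_1,\dots,z_q$ such that $\Sigma=\sum_iU_{z_i}U_{z_i}^\top$ is invertible on $\Theta$. Then
\[
V=\sum_ic_iU_{z_i},\qquad c_i=U_{z_i}^\top\Sigma^{-1}V .
\]
The $c_i$ are continuous and $G$-invariant, so they depend only on $f_\theta$. For the signed cross-entropy, Theorem~\ref{thm:ce} concludes.

For the robust squared error, take a bounded open set $\Omega\supset\Theta$. Then $(f,\Omega)$ lies in some class $\mathcal C(B,1/2)$, and we take $T\ge2B_0$. By the Stone--Weierstrass theorem, each $c_i$ is a uniform limit of polynomials in finitely many predictions. The inputs involved are contained in a chain that ends at $z_i$. Statement \eqref{eq:claim} and Lemma~\ref{lem:ops}(b) show that $V$ is a uniform limit of fields that can be emulated.
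\end{proof}

\end{document}
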